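# DISTRIBUTED FIXED POINT METHODS FOR SMOOTH NONMONOTONE VARIATIONAL INEQUALITIES TOLERATE TWO CONCAVE DIRECTIONS BUT NOT THREE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iiduka's incremental and broadcast algorithms seek a stationary point of a sum $f$ of nonconvex functions over the common fixed points of firmly nonexpansive mappings on $\mathbb R^N$. Their convergence theorem depends on a condition that can be observed only during the run. We ask for which objective functions a choice of step sizes can replace this condition, whatever the users' constraints are. We answer the question for $C^\infty$ objective functions, bounded constraint sets, and vanishing, nonsummable step sizes. Let $\nu(f)$ be the largest number of negative eigenvalues that the Hessian of $f$ has on the tangent space of a level set at a noncritical point. If $\nu(f)\le2$, every cluster point is a solution. If $\nu(f)\ge3$, then for any such step sizes there is a $C^\infty$ mapping for which the iterates, started anywhere in a prescribed bounded set, circulate forever along a closed curve containing a segment of nonsolutions. The first result rests on a Morse–Sard theorem over arbitrary compact convex sets, which holds exactly when $\nu(f)\le2$. Consequently, a step-size sequence that works for all smooth problems exists if and only if $N\le3$. When all the mappings are metric projections, the threshold is $N\le4$.

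**Key words:** *nonmonotone variational inequality, firmly nonexpansive mapping, incremental method, broadcast method, Morse–Sard theorem, nonconvergence*

**Mathematics Subject Classification:** *47H09, 58K05, 65K05, 90C26*

## 1 Introduction

### 1.1 Background

Some resource allocation problems ask for a stationary point of a nonconvex function over a convex set that is accessible only as the fixed point set of a nonexpansive mapping [11]. For the case where the data are divided among the users of a network, Iiduka [13] proposed an incremental and a broadcast algorithm, following his methods for convex objectives [12]. He proved that, with summable step sizes $\lambda_n$, the iterates $x_n$ converge to a feasible point, and that this point is a solution if
$$\|x_{n+1}-x_n\|=o(\lambda_n).\tag{1.1}$$
Experiments on a network of four sources with utility $x+\sin x$ led him to recommend slowly diminishing step sizes such as $1/(n+1)^{1.01}$.

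Condition (1.1) concerns the output of the algorithm. A guarantee given in advance requires nonsummable step sizes (see Section 4), so it is natural to carry the recommendation to $1/(n+1)$ and beyond. The difficulty is that the iterates can be infeasible, and the objective need not decrease along them.

The standard theory of methods without a descent property assumes that the set of stationary values has empty interior [4, 5, 9]. This holds for semialgebraic data [9]. However, every nonempty closed convex set is a fixed point set, and the Morse–Sard theorem does not apply to such sets. One can instead approximate the projection by an inner loop, as in simple bilevel optimization [16], but this changes the algorithm.

Subgradient sequences with nonstationary cluster points are known for nonsmooth objectives [7, 15]. A recent example for a variable smoothing method has a circle of cluster points, all of them stationary [17, Theorem 4.1]. On the geometric side, Whitney [18] found a $C^1$ function that is nonconstant on an arc of critical points. Ferry [10] showed that the Sard property of distance functions holds in $\mathbb R^3$ and fails in $\mathbb R^4$. These works do not determine which smooth objectives are safe over all convex constraints.

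### 1.2 Main problem

Let $I:=\{1,\dots,K\}$ be the set of users. We adopt the setting of [13], with smooth objectives.

**Assumption 1.1.** For each $i\in I$:

- (A1) $X^{(i)}\subset\mathbb R^N$ is nonempty, compact, and convex.
- (A2) $T^{(i)}:\mathbb R^N\to\mathbb R^N$ is firmly nonexpansive and $\mathrm{Fix}(T^{(i)})\subset X^{(i)}$. Moreover, $C:=\bigcap_{i\in I}\mathrm{Fix}(T^{(i)})\ne\emptyset$.
- (A3) $f^{(i)}:\mathbb R^N\to\mathbb R$ is of class $C^\infty$.

**Problem 1.1.** With $f:=\sum_{i\in I}f^{(i)}$, find a point of
$$S:=\mathrm{VI}(C,\nabla f)=\{x\in C:\langle\nabla f(x),y-x\rangle\ge0\ \ (y\in C)\}.$$

We call $(\lambda_n)\subset(0,1]$ *admissible* if $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$. Fix one of the two algorithms and its other parameters. We call $(\lambda_n)$ *reliable* for the objectives $f^{(i)}$ if every cluster point of $(x_n)$ lies in $S$, for all $X^{(i)},T^{(i)}$ satisfying (A1) and (A2) and all initial data.

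Our question is: *which objective functions have a reliable step-size sequence?*

### 1.3 Main objective and contributions of the paper

When $\nabla f(x)\ne0$, let $\nu_f(x)$ be the largest dimension of a subspace of $\nabla f(x)^\perp$ on which $\nabla^2f(x)$ is negative definite. The *number of concave directions* of $f$ is
$$\nu(f):=\max\{\nu_f(x):\nabla f(x)\ne0\},$$
with $\nu(f):=0$ for constant $f$.

We prove that **every admissible sequence is reliable if $\nu(f)\le2$, and none is reliable if $\nu(f)\ge3$.** The positive half needs no error bound and no regularity of $C$. The negative half holds for every $f$ with $\nu(f)\geq3$, including $-\|x\|^2/2$ on $\mathbb R^4$ and the four-source objective of [13]. To our knowledge, both this criterion and the corresponding Morse–Sard theorem are new.

Section 2 proves the positive half and Section 3 the negative half. Section 4 derives the dimension thresholds and returns to bandwidth allocation. Section 5 contains concluding remarks.

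## 2 Convergence Analysis for Objectives with at Most Two Concave Directions

The *initial data* are $x_0$ and $d_{-1}^{(i)}$ $(i\in I)$. At iteration $n$, user $i$ receives an input $z$ and returns $z^+$, where
$$\begin{aligned}d_n^{(i)}&:=-\nabla f^{(i)}(z)+\beta_nd_{n-1}^{(i)},\\ z^+&:=P_{X^{(i)}}\big(\alpha_nz+(1-\alpha_n)T^{(i)}(z+\lambda_nd_n^{(i)})\big).\end{aligned}\tag{2.1}$$
Here $P_A$ is the metric projection onto $A$. The algorithms of [13] combine these steps as follows.

**Algorithm 2.1** (Incremental). User 1 receives $x_n$, each later user receives the preceding output, and $x_{n+1}$ is the output of user $K$.

**Algorithm 2.2** (Broadcast). Every user receives $x_n$, and $x_{n+1}$ is the mean of the outputs.

**Assumption 2.1.** $(\alpha_n),(\beta_n)\subset[0,1]$, $\limsup_n\alpha_n<1$, and $\beta_n\to0$.

**Theorem 2.1.** *Let $f\in C^\infty(\mathbb R^N)$, and let $C$ be nonempty, compact, and convex. If $\nu(f)\le2$ or $\dim C\le3$, then $f(\mathrm{VI}(C,\nabla f))$ has Lebesgue measure zero.*

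**Theorem 2.2.** *Let Assumptions 1.1 and 2.1 hold, and let $(\lambda_n)$ be admissible. Both algorithms have the following properties.*

(a) $\operatorname{dist}(x_n,C)\to0$ *and* $\|x_{n+1}-x_n\|\to0$.

(b) *If $f(S)$ has empty interior, then $(f(x_n))$ converges and every cluster point of $(x_n)$ lies in $S$. In particular, this holds if $\nu(f)\le2$ or $\dim C\le3$.*

(c) *The conclusion of* (b) *also holds if $N\le4$, every $T^{(i)}$ is a metric projection, and $\sum_n\lambda_n(\lambda_n+\beta_n)<\infty$.*

The main point is Theorem 2.1, which allows the Hessian to be degenerate in any number of directions. Its proof uses Morse's flatness argument [14]. The passage to Theorem 2.2 uses two established ideas: the Moreau envelope as a Lyapunov function [8], and the impossibility of crossing a nonstationary level upward [4, 9].

### 2.1 Proof of Theorem 2.1

The following lemma is a form of the planar Morse–Sard theorem (compare [2]). We include a proof.

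**Lemma 2.3.** *Let $Z\subset\mathbb R^2$ be compact, and let $H:Z\to\mathbb R$ satisfy $|H(a)-H(b)|\le M\|a-b\|^2$. Then $H(Z)$ has measure zero.*

*Proof.* Write $|\cdot|$ for outer measure. Covering by squares gives $|H(W)|\le2M|W|$ for $W\subset Z$.

Let $a$ be a density point of $Z$, and let $k\ge1$. If $b\in Z$ is close enough to $a$, each point $a+j(b-a)/k$ $(0\le j\le k)$ is within $\|b-a\|/k$ of $Z$. Summing along the resulting chain in $Z$ gives $|H(b)-H(a)|\le9M\|b-a\|^2/k$. Hence, for each $\varepsilon>0$, the closed sets
$$Z_j:=\{a\in Z:|H(b)-H(a)|\le\varepsilon\|b-a\|^2\text{ for }b\in Z,\ \|b-a\|<1/j\}$$
increase to a subset of full measure in $Z$. Covering by small squares gives $|H(Z_j)|\le2\varepsilon|Z|$. Thus $|H(Z)|\le2\varepsilon|Z|+2M|Z\setminus Z_j|$. Let $j\to\infty$ and then $\varepsilon\to0$. □

If $\dim C\le3$, restrict $f$ to the affine hull of $C$. This does not change $S=\mathrm{VI}(C,\nabla f)$, and the restriction has at most two concave directions. We may therefore assume $\nu(f)\le2$.

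Call a set *negligible* if its image under $f$ has measure zero. Countable unions of negligible sets are negligible, so we can work locally. By Morse's theorem [14], the critical values of a $C^\infty$ real function on a manifold have measure zero. In particular, $\{\nabla f=0\}$ is negligible.

Near any other point, choose orthonormal coordinates $x=(\xi,x_N)$ with $\partial_Nf>0$. Put $h:=f(x)$ and use $(\xi,h)$ as a chart, so that $x_N=\psi(\xi,h)$ with $\psi_h>0$. Differentiating $f(\xi,\psi(\xi,h))=h$ twice in $\xi$ shows that $\nu_f(x)$ is the number of positive eigenvalues of $\psi_{\xi\xi}$. Define
$$\mathcal K(x,x'):=\psi(\xi',h')-\psi(\xi,h)-\langle\psi_\xi(\xi,h),\xi'-\xi\rangle=\frac{\langle\nabla f(x),x'-x\rangle}{\partial_Nf(x)}.$$
Then $\mathcal K(x,x')\ge0$ for $x,x'\in S$.

*Step 1: points with $\nu_f=2$.* Near such a point, rotate and split $\xi=(a,b)$ so that $a\in\mathbb R^2$ and $\psi_{aa}$ is positive definite. Put $w:=\psi_a$. Then $(w,b,h)$ are local coordinates, which we restrict to a compact box. In these coordinates, $\Psi:=\psi-\langle w,a\rangle$ satisfies
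$$\Psi_w=-a,\quad\Psi_b=\psi_b,\quad\Psi_h=\psi_h,\quad\Psi_{bb}=\psi_{bb}-\psi_{ba}\psi_{aa}^{-1}\psi_{ab}.$$
Since $\psi_{\xi\xi}$ has at most two positive eigenvalues throughout the box, this Schur complement is negative semidefinite. Thus $\Psi$ is concave in $b$. Taylor's formula in $w$ and concavity in $b$ give
$$\begin{aligned}\mathcal K(x,x')&=\big[\Psi(w',b',h')+\langle w'-w,a'\rangle\big]-\big[\Psi(w,b,h)+\langle\Psi_b(w,b,h),b'-b\rangle\big]\\&\le\Psi(w,b',h')-\Psi(w,b',h)+M\|w'-w\|^2.\end{aligned}$$
Take $x,x'\in S$ in the box, ordered so that $h'\le h$. Since $\Psi_h$ has a positive lower bound, $|h-h'|\le M'\|w-w'\|^2$. On this part of $S$, therefore, $h$ is a function of $w\in\mathbb R^2$ to which Lemma 2.3 applies. This part of $S$ is negligible.

*Step 2: points with $\nu_f\le1$.* Let $S_1$ be the set of such points of $S$ in one chart, and suppose that it is not negligible. Choose a $C^\infty$ submanifold $\mathcal M$ of the chart, of least possible dimension, such that $A:=S_1\cap\mathcal M$ is not negligible. We shall shrink $A$ and $\mathcal M$ while keeping $A$ nonnegligible.

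Put $\theta:=\psi_\xi$. By Morse's theorem, we may assume $dh|_{\mathcal M}\ne0$ on $A$. Split $A$ according to the rank of $d(h,\theta)|_{\mathcal M}$ and localize. We may then assume that $\mathcal M$ has coordinates $(h,u,v)$, where $u$ consists of components of $\theta$, and that this rank is $1+\dim u$ on $A$. Either of $u,v$ may be absent. It follows that $\partial_v\theta=0$ on $A$.

Let $G$ be an entry of $\partial_v\theta$. A point at which $G$ vanishes, but not to infinite order, lies in one of the countably many hypersurfaces $\{\partial^\alpha G=0,\ d\partial^\alpha G\ne0\}$ of $\mathcal M$. By minimality, these meet $A$ in negligible sets. We may thus assume that $\partial_v\theta$ vanishes to infinite order on $A$.

The function $\omega:=\psi-\langle\theta,\xi\rangle$ satisfies $d\omega=\psi_h\,dh-\langle\xi,d\theta\rangle$. Hence $\partial_v\omega$ also vanishes to infinite order on $A$. Now
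$$\mathcal K(x,x')=x'_N-\langle\theta(x),\xi'\rangle-\omega(x)$$
depends on $x$ only through $\theta$ and $\omega$. For $x=(h,u,v)$ and $x'=(h',u',v')$ in $A$, put $\tilde x:=(h,u,v')$. Taylor's formula gives, locally uniformly,
$$\mathcal K(\tilde x,x')\ge-M\|v'-v\|^{2N}.\tag{2.2}$$

Choose $z\in A$ none of whose neighborhoods in $A$ is negligible. Put $Q:=\psi_{\xi\xi}(z)$ and $J:=\partial_u\xi(z)$. Since $\tilde x$ and $x'$ have the same $v$-coordinate, as $x,x'\to z$ we have
$$\mathcal K(\tilde x,x')=(\psi_h(z)+o(1))(h'-h)+\tfrac12\langle QJ(u'-u),J(u'-u)\rangle+o(\|u'-u\|^2).\tag{2.3}$$
The matrix $QJ=\partial_u\theta(z)$ is injective, because $u$ consists of components of $\theta$. Write $Q=2Q_+-|Q|$, where the positive part $Q_+$ has rank at most one. There are then a linear functional $\ell$ and $c>0$ such that
$$\langle QJw,Jw\rangle\le\ell(w)^2-c\|w\|^2\quad\text{for all }w.$$
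Order $x,x'$ so that $h'\le h$. Near $z$, (2.2) and (2.3) yield
$$|h'-h|\le M'\big(\ell(u'-u)^2+\|v'-v\|^{2N}\big).$$
Partition the range of $v$ into cubes of side $\delta$, and the range of $\ell(u)$ into intervals of length $\delta^N$. Since $\dim v\le N-1$, the image of a neighborhood of $z$ in $A$ is covered by $O(\delta^{1-2N})$ intervals of length $O(\delta^{2N})$. This neighborhood is therefore negligible, a contradiction. □

### 2.2 Proof of Theorem 2.2

Put $D(x):=\sum_{i\in I}\|x-T^{(i)}(x)\|$. Let $t_n:=(1-\alpha_n)\lambda_n$ for Algorithm 2.1 and $t_n:=(1-\alpha_n)\lambda_n/K$ for Algorithm 2.2. The next two lemmas allow comparison points outside $C$, as Section 3 will require.

**Lemma 2.4.** *There are $c,M>0$ and $\bar n\ge1$ such that, for $n\ge\bar n$ and $y\in\bigcap_iX^{(i)}$, we have $c\lambda_n\le t_n\le\lambda_n$ and*
$$\begin{aligned}\|x_{n+1}-y\|^2\le{}&\|x_n-y\|^2+2t_n\langle\nabla f(x_n),y-x_n\rangle-cD(x_n)^2\\&+M\big(\lambda_n^2+\lambda_n\beta_n+D(y)\big).\end{aligned}\tag{2.4}$$
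*The constants are uniform over bounded sets of initial data. They do not depend on $(\lambda_n)\subset(0,1]$ or on the mappings satisfying* (A2).

*Proof.* All inputs in (2.1) are bounded, by (A1). Since $\beta_n\to0$, so are the $d_n^{(i)}$. Each $T^{(i)}$ is nonexpansive and has a fixed point in $X^{(i)}$, so it is bounded on bounded sets, uniformly in its choice. Take $\bar n$ so that $\inf_{n\ge\bar n}(1-\alpha_n)>0$. Below, $c$ and $M$ may change from line to line.

In (2.1), write $T=T^{(i)}$, $w=z+\lambda_nd_n^{(i)}$, and $m=\alpha_nz+(1-\alpha_n)Tw$. Firm nonexpansivity and boundedness give
$$\begin{aligned}\|Tw-y\|^2&\le\|w-y\|^2-\|w-Tw\|^2+M\|y-Ty\|,\\\|z^+-y\|^2&\le\alpha_n\|z-y\|^2+(1-\alpha_n)\|Tw-y\|^2-\|m-z^+\|^2.\end{aligned}$$
Both $\|z-Tz\|$ and $\|z^+-z\|$ are at most $\|w-Tw\|+\|m-z^+\|+M\lambda_n$. With $\Delta_i:=\|z-Tz\|+\|z^+-z\|$, we obtain
$$\begin{aligned}\|z^+-y\|^2\le{}&\|z-y\|^2+2(1-\alpha_n)\lambda_n\langle\nabla f^{(i)}(z),y-z\rangle-c\Delta_i^2\\&+M(\lambda_n^2+\lambda_n\beta_n+D(y)).\end{aligned}$$
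For Algorithm 2.2, average these inequalities.

For Algorithm 2.1, add them and put $\Delta:=\sum_i\Delta_i$. Every input is within $\Delta$ of $x_n$, and $D(x_n)\le(K+1)\Delta$. Replacing the inputs by $x_n$ in the inner products costs at most $M\lambda_n\Delta$. By Young's inequality, this is absorbed by half of the term $-c\sum_i\Delta_i^2\le-c\Delta^2/K$ and a multiple of $\lambda_n^2$. □

**Lemma 2.5.** *Given $\varepsilon,\theta>0$, there are $\eta>0$ and $m\in\mathbb N$, uniform in the same sense, with the following property. Let $A\subset\bigcap_iX^{(i)}$ be nonempty, compact, and convex, with $D\le\eta$ on $A$. Suppose that, for all $n\ge n'\ge\bar n$, we have $\lambda_n\le\eta$, and $D(x_n)\ge\theta$ whenever $\operatorname{dist}(x_n,A)\ge\varepsilon/2$. Then $\operatorname{dist}(x_n,A)\le\varepsilon$ for $n\ge n'+m$.*

*Proof.* Put $\delta_n:=\operatorname{dist}(x_n,A)$. Taking $y=P_Ax_n$ in (2.4) gives $\delta_{n+1}^2\le\delta_n^2-cD(x_n)^2+M'\eta$. Choose $\eta$ with $M'\eta\le\frac12\min\{c\theta^2,\varepsilon^2\}$. If $\delta_n\ge\varepsilon/2$, then $\delta_n^2$ decreases by at least $c\theta^2/2$. Otherwise $\delta_{n+1}\le\varepsilon$. The claim follows because $(\delta_n)$ is uniformly bounded. □

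(a) The function $D$ is continuous with zero set $C$. Lemma 2.5 with $A=C$ therefore gives $\operatorname{dist}(x_n,C)\to0$. Taking $y=P_Cx_n$ in (2.4) then gives $\|x_{n+1}-x_n\|\to0$.

(b) Let $L>0$ be a Lipschitz constant of $\nabla f$ on a ball containing $C$ and the iterates. Define
$$\varphi(x):=\min_{y\in C}\{f(y)+L\|x-y\|^2\}.$$
By strong convexity, the minimizer $\hat x$ is unique and continuous in $x$. Moreover, $\hat x=x$ if and only if $x\in S$, and $\varphi=f$ on $S$. On that ball,
$$\langle\nabla f(x),\hat x-x\rangle\le\varphi(x)-f(x)-\tfrac L2\|\hat x-x\|^2\le M'\operatorname{dist}(x,C)-\tfrac L2\|\hat x-x\|^2.$$
Hence (2.4) with $y=\hat x_n$ gives
$$\begin{aligned}\varphi(x_{n+1})\le{}&\varphi(x_n)-L^2t_n\|\hat x_n-x_n\|^2-cLD(x_n)^2\\&+M''\lambda_n\big(\operatorname{dist}(x_n,C)+\lambda_n+\beta_n\big).\end{aligned}\tag{2.5}$$
The last term is $o(t_n)$. Thus, for every $z\in C\setminus S$, there are $\rho,\theta>0$ such that, for large $n$,
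$$\|x_n-z\|\le2\rho\quad\Longrightarrow\quad\varphi(x_{n+1})\le\varphi(x_n)-\theta t_n.\tag{2.6}$$

Suppose that $(\varphi(x_n))$ does not converge. Choose $b\notin f(S)$ strictly between its lower and upper limits. Then $\varphi(x_n)\le b<\varphi(x_{n+1})$ for infinitely many $n$. By (a), a cluster point $z$ of these $x_n$ satisfies $z\in C$ and $\varphi(z)=b$. So $z\notin S$, which contradicts (2.6). Hence $(\varphi(x_n))$ converges.

Now suppose that $z\in C\setminus S$ is a cluster point. By (2.4), $\|x_{n+1}-z\|^2\le\|x_n-z\|^2+M_1t_n$ for some $M_1>0$. After each late visit within $\rho$ of $z$, the iterates therefore stay within $2\rho$ of $z$ until the $t_n$ have added up to $3\rho^2/M_1$. This happens because $\sum_nt_n=\infty$. By (2.6), $\varphi$ then drops by a fixed amount infinitely often, a contradiction. Thus all cluster points lie in $S$, and $\lim_nf(x_n)=\lim_n\varphi(x_n)$.

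(c) If $\dim C\le3$, apply (b). Otherwise $C$ contains a ball of $\mathbb R^4$, say with center $z$ and radius $\rho$. For $x\notin C$ and every $i$,
$$\frac{\rho x+D(x)z}{\rho+D(x)}=\frac{\rho}{\rho+D(x)}T^{(i)}(x)+\frac{D(x)}{\rho+D(x)}\Big(z+\rho\,\frac{x-T^{(i)}(x)}{D(x)}\Big)\in\mathrm{Fix}(T^{(i)}).$$
Hence $\operatorname{dist}(x,C)\le D(x)\|x-z\|/\rho$. Young's inequality turns (2.5) into $\varphi(x_{n+1})\le\varphi(x_n)+O(\lambda_n(\lambda_n+\beta_n))$. So $(\varphi(x_n))$ converges, and the last paragraph of (b) applies. □

## 3 Nonconvergence for Objectives with Three Concave Directions

**Theorem 3.1.** *Let* (A3) *and Assumption 2.1 hold, and let $\nu(f)\ge3$. There are a closed ball $X$ and a continuous curve in $X$, with image $\Gamma$ and endpoints $p,q$, such that $C:=\operatorname{conv}\Gamma$ has the following properties.*

(a) *$\Gamma\subset\mathrm{VI}(C,\nabla f)$ and $f(p)<f(q)$. No point of the open segment $(q,p)$ belongs to $\mathrm{VI}(C,\nabla f)$.*

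(b) *Fix admissible sequences $\underline\lambda_n\le\overline\lambda_n$ and a bounded set of initial data. There is a convex $C^\infty$ function $g$, with 1-Lipschitz gradient and $\operatorname{argmin}g=C$, for which the following holds. Take $X^{(i)}=X$ and $T^{(i)}=\mathrm{Id}-\nabla g$. For both algorithms, all these initial data, and all choices $\lambda_n\in[\underline\lambda_n,\overline\lambda_n]$, the set of cluster points of $(x_n)$ is $\Gamma\cup[q,p]$.*

(c) *If $N\ge5$ and $K\ge2$, the mappings in* (b) *can be replaced by metric projections onto compact convex subsets of $X$ whose intersection is $C$.*

The mapping in (b) is firmly nonexpansive by the Baillon–Haddad theorem [3, Chapter 18]. The set $C$ depends only on $f$, whereas $g$ also depends on the parameter sequences and the bounds chosen in (b). Since one $g$ serves for all step sizes between the two bounds, adapting the step size within them does not help.

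The idea is to hide a shrinking family of convex sets in $g$, with weights so different that the algorithm detects the sets one at a time. Each set has a sharp tip that holds the iterates. As the sets shrink, the tip carries the iterates uphill along a Whitney-type arc. At the top they slide down a segment and begin again. Nested convex sets were used to build other smooth counterexamples in [6].

### 3.1 The constraint set

The following curve is of the kind constructed in [1, 18]. Put
$$\Diamond:=\{x\in\mathbb R^3:\max(|x_2|,|x_3|)\le\tfrac12\min(x_1,1-x_1)\}.$$

**Lemma 3.2.** *There is a continuous $\phi:[0,1]\to\Diamond$ from $0$ to $e_1$ such that $|s-t|\le M\|\phi(s)-\phi(t)\|^2$ for some $M$.*

*Proof.* Attach to each edge of $\mathbb Z^3$ the copy of $\Diamond$ obtained by a lattice isometry. Copies attached to distinct edges meet at most in a common endpoint. Copies attached to disjoint edges are at distance at least $1/2$.

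Consider the following self-avoiding lattice path. It follows the first axis from $0$ to $96e_1$. It then traverses all vertices of the layers $\{j\}\times\{0,\dots,32\}^2$, $96\le j\le159$, using a zigzag and its reverse alternately. Finally, it follows the axis from $159e_1$ to $256e_1$. It has $m\ge64\cdot33^2>256^2$ edges, and their copies of $\Diamond$ lie in $256\Diamond$.

Starting from $[0,e_1]$, repeatedly replace each edge by a scaled copy of this path. By induction, generation $k$ is a self-avoiding path in $256^{-k}\mathbb Z^3$, and the copies of $\Diamond$ are nested. Parametrize its $m^k$ edges on equal intervals. These paths converge uniformly to a curve $\phi$.

For $s\ne t$, let $k$ be the least integer with $|s-t|>2m^{-k}$. Then $s,t$ belong to disjoint edges of generation $k$, so $\|\phi(s)-\phi(t)\|\ge256^{-k}/2$. Hence $|s-t|\le2m^{1-k}\le8m\|\phi(s)-\phi(t)\|^2$. □

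Choose the origin at a point with $\nu_f\ge3$. Choose orthonormal coordinates such that $e_4=-\nabla f(0)/\|\nabla f(0)\|$ and $\nabla^2f(0)$ is negative definite on $\mathbb R^3=\operatorname{span}\{e_1,e_2,e_3\}$. On $\mathbb R^4=\operatorname{span}\{e_1,\dots,e_4\}$, define
$$F:=\frac{\exp(-\Lambda(f-f(0)))-1}{\Lambda\|\nabla f(0)\|}.$$
Then $F(0)=0$ and $\nabla F(0)=e_4$. For $x,w\in\mathbb R^4$, the numbers $\langle\nabla F(x),w\rangle$ and $-\langle\nabla f(x),w\rangle$ have the same sign.

Fix $\Lambda>0$ so large that $\nabla^2F(0)$ is positive definite. On a small closed ball $B\subset\mathbb R^4$ of radius $r$ about $0$, the gradient $\nabla F$ is $L$-Lipschitz for some $L>0$, $\|\nabla F-e_4\|\le1/2$, and, for some $\kappa>0$,
$$\langle\nabla F(x),y-x\rangle\le F(y)-F(x)-\kappa\|y-x\|^2.\tag{3.1}$$
Let $X\subset\mathbb R^N$ be the closed ball of radius $2r$ about $0$.

The implicit function theorem provides two smooth maps near zero:

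- $\Theta(\xi,h)$ is the point of $B$ on the line $\xi+\mathbb Re_4$ at which $F=h$, for $\xi\in\mathbb R^3$.
- $q(t)=te_4+\omega(t)e_1$ satisfies $\partial_1F(q(t))=0$ and $q(0)=0$.

Let $M_0\ge1$ be a local Lipschitz constant of $\Theta$ and $\omega$. Put
$$\Pi:=\operatorname{span}\{e_1,e_4\},\qquad G(x):=\nabla F(x)-\partial_1F(x)e_1.$$
Note that
$$\langle G(x),y-x\rangle=\partial_4F(x)(y_4-x_4)\qquad(x,y\in\Pi\cap B).\tag{3.2}$$

Take the boundary of the rectangle with vertices $(\pm2,0,0)$ and $(\pm2,2,0)$. Replace the piece from $2e_2$ to $2e_2+e_1$ by $2e_2+\phi$, and scale the resulting loop by $\delta>0$. We call its side on the first axis the *base*.

For $0<\ell<\delta$, let $\zeta:[0,1]\to\mathbb R^3$ run the long way around this loop from $\ell e_1$ to $0$. Parametrize it so that $\zeta(s)=\delta(2e_2+\phi(2-3s))$ on $[1/3,2/3]$. Let $\chi(s)$ equal $1$, $2-3s$, and $0$ on the three thirds of $[0,1]$. Then, with $M$ independent of $\delta$ and $\ell$,
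$$|\chi(s)-\chi(t)|\le M\delta^{-2}\|\zeta(s)-\zeta(t)\|^2\quad\text{unless both points lie on the base.}\tag{3.3}$$
For two points of the inserted curve, this is Lemma 3.2. For a point of that curve and a point of an adjoining straight piece, moving the latter to the junction does not increase their distance. All other relevant pairs with different values of $\chi$ are at distance at least $\delta$.

Define
$$p:=\ell e_1,\qquad q:=0,\qquad h(s):=F(p)\chi(s),\qquad\gamma(s):=\Theta(\zeta(s),h(s)).$$
Then $0<F(p)=O(\ell^2)$, and $\gamma$ runs from $p$ to $q$. Put $\Gamma:=\gamma([0,1])$ and $C:=\operatorname{conv}\Gamma$, so that $\operatorname{diam}C=O(\delta)$.

**Lemma 3.3.** *If first $\delta$ and then $\ell$ are chosen small enough, the following hold for all $y\in C$.*

(i) *$\langle\nabla F(x),y-x\rangle\le0$ for $x\in\Gamma$.*

(ii) *$\langle\nabla F(x),y-x\rangle<0$ if $x\in B$ and $0<\|x-x'\|\le10M_0^2(F(x)-F(x'))$ for some $x'\in\Gamma$.*

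(iii) *$\langle G(x),y-x\rangle<0$ if $x\in\Pi$, $x_4>0$, and $\|x\|\le2\ell$.*

*Proof.* It suffices to consider $y\in\Gamma$. A point $y\in\Gamma$ over the base lies in $\Pi$ and satisfies $F(y_1e_1)\ge F(y)$. Hence $y_4\le0$.

(i) For small $\ell$, (3.1) and (3.3) cover every case except the one where both points lie over the base, $F(x)=0$, and $F(y)=F(p)$. In that case $x_1\le0<y_1$, and (3.1) gives $\langle\nabla F(x),x\rangle\ge0$. Since $x_4\le0<\partial_4F(x)$, this forces $\partial_1F(x)\le0$ when $x_1<0$. When $x_1=0$, we have $x=0$ and $\partial_1F(x)=0$. Thus $\langle\nabla F(x),y\rangle\le0\le\langle\nabla F(x),x\rangle$.

(ii) By (i) at $x'$ and by (3.1),
$$\langle\nabla F(x),y-x\rangle\le L\operatorname{diam}(C)\|x-x'\|-(F(x)-F(x')).$$
This is negative once $10M_0^2L\operatorname{diam}C<1$.

(iii) If $y$ lies over the base, use (3.2). Otherwise $\|y\|\ge\delta$, and (3.1) at the origin gives $y_4\le F(p)-\kappa\delta^2$. Since $\langle G(x),y-x\rangle=y_4+O(\ell)$, the claim holds for small $\ell$. □

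### 3.2 A shrinking family of convex sets

Given a path $\sigma:[0,\infty)\to B$, put
$$C_s:=\overline{\operatorname{conv}}\,\sigma([s,\infty)),\qquad E_s:=\begin{cases}\{\sigma(s)\},&2j\le s<2j+1,\\ \sigma([s,2j+2]),&2j+1\le s\le2j+2,\end{cases}$$
where $j=0,1,2,\dots$.

**Lemma 3.4.** *For sufficiently small $\delta$ and $\ell$, there is a continuous path $\sigma$ with the following properties.*

(i) *The sets $\sigma([2j,2j+1])$ converge to $\Gamma$ in Hausdorff distance. On $[2j+1,2j+2]$, the path traverses a segment whose initial and final points tend to $q$ and $p$. In particular, $\bigcap_sC_s=C$.*

(ii) *There are numbers $c_s>0$ such that*
$$\langle\nabla F(v),x-v\rangle\le-c_s\|x-v\|\qquad(x\in C_s,\ v=P_{E_s}x).\tag{3.4}$$
*They are bounded away from zero on each $[2j+1,2j+2]$ and on each compact subset of $[2j,2j+1)$.*

(iii) *$\langle\nabla F(x),x-\sigma(0)\rangle<0$ for $x\in C_0\setminus\{\sigma(0)\}$.*

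*Proof.* We shall choose a rapidly decreasing sequence $a_0=r/2>b_0>a_1>b_1>\cdots\to0$. Given $b_j$, take a Lipschitz curve $\zeta_j$ from $\ell e_1$ to $\omega(b_j)e_1$ with $\|\zeta_j-\zeta\|_\infty\le2M_0b_j$. Put
$$\gamma_j(s):=\Theta\big(\zeta_j(s),\,h(s)+(2-s)F(q(b_j))\big).$$
Since $b_j/2\le F(q(b_j))\le3b_j/2$, we have
$$\|\gamma_j(s)-\gamma(s)\|\le5M_0^2b_j,\qquad F(\gamma_j(s))-F(\gamma(s))\ge b_j/2.\tag{3.5}$$
Round $j$ of $\sigma$ consists of four pieces:

1. the segment $V_j$, in direction $-e_4$, from $p+a_je_4$ to $\gamma_j(0)$;
2. the curve $\gamma_j$, which ends at $q(b_j)$;
3. the arc $Q_j$ traced by $q(t)$ as $t$ decreases from $b_j$ to $a_{j+1}$;
4. the segment $H_j$, in direction $e_1$, from $q(a_{j+1})$ to $p+a_{j+1}e_4$.

The first three pieces form the *ascent*, parametrized on $[2j,2j+1]$. The last is parametrized on $[2j+1,2j+2]$. This gives (i).

Let $W_j$ and $W_j'$ be the closures of the parts of the path after $Q_j$ and after $V_{j+1}$, respectively. They lie within $O(a_{j+1})$ and $O(b_{j+1})$ of $C$, with fixed implied constants.

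By (3.5) and $\partial_4F\ge1/2$, Lemma 3.3(ii) applies on the compact set $V_j\cup\gamma_j([0,1])$. If $b_0$ is small, Lemma 3.3(iii) applies on $Q_j\cup H_j$. We can therefore choose first $a_{j+1}$ and then $b_{j+1}$ so small that
$$\langle\nabla F(v),y-v\rangle<0\qquad(v\in V_j\cup\gamma_j([0,1]),\ y\in W_j),\tag{3.6}$$
$$\langle G(v),y-v\rangle<0\qquad(v\in Q_j\cup H_j,\ y\in W_j').\tag{3.7}$$

We prove (ii) first for $v=\sigma(s)$ with $2j\le s<2j+1$. The ascent is Lipschitz, and $F$ decreases along it at a rate bounded away from zero. By (3.1), there is $c>0$ with
$$\langle\nabla F(v),y-v\rangle\le-c\|y-v\|\tag{3.8}$$
for all later points $y$ of this ascent.

The left side of (3.8) is also negative for every $y\in W_j$. This is (3.6) unless $v\in Q_j$. On $Q_j$ we have $\nabla F=G$, so it follows from (3.2) for $y\in H_j\cup V_{j+1}$ and from (3.7) for $y\in W'_j$. By compactness, (3.8) holds on the whole remaining path, with $c$ uniform for $s$ in a compact subset of $[2j,2j+1)$. The points $y$ satisfying (3.8) form a closed convex set, which therefore contains $C_s$.

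Next let $2j+1\le s\le2j+2$, $x\in C_s$, and $v=P_{E_s}x$. If $v$ is the final point of $H_j$, then (3.8) holds on the later path by the preceding case. It also holds on $H_j$, because $\partial_1F(v)>0$. Hence it holds on $C_s$.

If $v$ is not the final point, then $\langle e_1,x-v\rangle\le0\le\partial_1F(v)$, so
$$\langle\nabla F(v),x-v\rangle\le\langle G(v),x-v\rangle.$$
Consider the convex function $y\mapsto\langle G(v),y-v\rangle+c\operatorname{dist}(y,E_s)$. It vanishes on $E_s$. For a small $c>0$ depending only on $j$, it is nonpositive on $V_{j+1}$ by (3.2), and on $W_j'$ by (3.7). It is thus nonpositive on $C_s$, which proves (3.4).

Finally, if $\delta$ and $b_0$ are small compared with $r$, the whole path lies in the convex cone $\sigma(0)+\{w:w_4\le-\frac34\|w\|\}$. Together with $\|\nabla F-e_4\|\le1/2$, this gives (iii). □

### 3.3 The mappings

A *run* means any sequence generated with the step sizes and initial data allowed in Theorem 3.1(b). We call an interval $[m,m']$ of positive indices an *$(A,E,\varepsilon)$-block* of a run if $\sum_{m\le n<m'}t_n\ge1/\varepsilon$ and, for $m\le n<m'$, we have $t_n\le\varepsilon$, $\operatorname{dist}(x_n,A)\le\varepsilon$, and
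$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2t_n\big(\langle\nabla f(x_n),y-x_n\rangle+\varepsilon\big)\qquad(y\in E).\tag{3.9}$$

**Lemma 3.5.** *Let $B\supset A_0\supset A_1\supset\cdots$ be nonempty compact convex sets, and let $\varepsilon_l>0$. There are mappings of the form in Theorem 3.1*(b), *with common fixed point set $\bigcap_lA_l$, and indices $n_0<n_1<\cdots$, such that $[n_l,n_{l+1}]$ is an $(A_l,A_{l+1},\varepsilon_l)$-block of every run. If $N\ge5$ and $K\ge2$, metric projections can be used instead.*

*Proof.* Fix a convex $C^\infty$ function $\vartheta\ge0$ on $\mathbb R$ with zero set $(-\infty,0]$ and $\vartheta''\le1$. For a dense sequence $(u_k)_{k\ge1}$ in the unit sphere, put
$$g_l(x):=\sum_{k\ge1}2^{-k}\vartheta\Big(\langle u_k,x\rangle-\max_{y\in A_l}\langle u_k,y\rangle\Big),\qquad g:=\sum_{l\ge0}\mu_lg_l.$$
The zero set of $g_l$ is $A_l$, and its derivatives of each order are locally bounded uniformly in $l$. We use positive weights $\mu_l$ whose sum is at most one and is small enough to ensure $g\le r$ on $B$. Then $g$ is convex and $C^\infty$, its gradient is 1-Lipschitz, and $\operatorname{argmin}g=g^{-1}(0)=\bigcap_lA_l$.

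For the projection version, define $g_l$ and $g$ on $\mathbb R^{N-1}\supset\mathbb R^4$. Let $T^{(1)}$ project onto $X\cap\{x_N=0\}$, and let the other mappings project onto $X\cap\operatorname{epi}g$.

In both versions, the following hold with $M_1$ independent of the weights.

- (D1) $D\le M_1\sum_{j>l}\mu_j$ on $A_l$.
- (D2) There is $\theta_l>0$, depending on $\mu_l$ but on no other weight, such that $D(x)\ge\theta_l$ for $x\in X$ with $\operatorname{dist}(x,A_l)\ge\varepsilon_l/2$.

For (D1), note that $g_j$ and $\nabla g_j$ vanish on $A_l$ for $j\le l$. In the projection version, also use $(y,g(y))\in X\cap\operatorname{epi}g$.

For (D2) in the gradient version, convexity gives $\mu_lg_l(x)\le g(x)\le3r\|\nabla g(x)\|$. In the projection version, write $x=(\xi,x_N)$ and $T^{(2)}(x)=(\xi',x_N')$. Then $|x_N|\le D(x)$, $\|\xi-\xi'\|\le D(x)$, and $g(\xi')\le x_N'\le D(x)$. Hence $|x_N|+\mu_lg_l(\xi)\le M_1D(x)$. Compactness gives (D2) in both cases.

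We now choose $\mu_0,n_0,\mu_1,n_1,\dots$ in this order. This is possible because the constants of Lemmas 2.4 and 2.5 do not depend on the mappings.

Once $\mu_l$ is chosen, apply Lemma 2.5 with $\varepsilon_l$ and $\theta_l$. By (D1), (D2), and $\overline\lambda_n\to0$, there is $n_l\ge\bar n$ such that every run satisfies $\operatorname{dist}(x_n,A_l)\le\varepsilon_l$ for $n\ge n_l$, provided that $\sum_{j>l}\mu_j$ is below a certain positive bound. With $c,M$ from Lemma 2.4, increase $n_l$ so that
$$\overline\lambda_n\le\varepsilon_l,\qquad M(2\overline\lambda_n+\beta_n)\le2c\varepsilon_l\qquad(n\ge n_l),$$
and, if $l\ge1$, so that $c\sum_{n_{l-1}\le n<n_l}\underline\lambda_n\ge1/\varepsilon_{l-1}$. Then impose the further bound
$$M_1\sum_{j>l}\mu_j\le\min_{n\le n_l}\underline\lambda_n^2.$$
Each stage thus requires $\sum_{j>l}\mu_j\le\eta_l$ for some $\eta_l>0$. All these requirements are met by choosing $\mu_j\le2^{-j}\min_{l<j}\eta_l$.

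For $n_l\le n<n_{l+1}$ and $y\in A_{l+1}$, we now have $D(y)\le\lambda_n^2$. The last term of (2.4) is therefore at most $2t_n\varepsilon_l$, which gives (3.9). □

**Lemma 3.6.** *Let $A,E\subset X$ be nonempty, compact, and convex, and let $0<\rho\le R$. Suppose that*
$$\langle\nabla f(x),P_Ex-x\rangle<0\qquad(x\in A,\ \rho/2\le\operatorname{dist}(x,E)\le R).$$
*Then there is $\varepsilon>0$, independent of the mappings, such that every $(A,E,\varepsilon)$-block that starts within $R$ of $E$ stays within $R$ of $E$ and ends within $\rho$ of $E$.*

*Proof.* By compactness, there is $\theta>0$ such that the inner product is at most $-\theta$ whenever $x\in X$, $\operatorname{dist}(x,A)\le\theta$, and $\rho/2\le\operatorname{dist}(x,E)\le R$. Put $\delta_n:=\operatorname{dist}(x_n,E)$ and take $y=P_Ex_n$ in (3.9). For small $\varepsilon$, we get $\delta_{n+1}^2\le\delta_n^2-\theta t_n$ if $\rho/2\le\delta_n\le R$, and $\delta_{n+1}\le\rho$ if $\delta_n<\rho/2$. Thus neither $[0,R]$ nor $[0,\rho]$ can be left. If $\theta/\varepsilon>R^2$, the latter is reached. □

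### 3.4 Proof of Theorem 3.1

(a) Lemma 3.3(i) says that $\Gamma\subset\mathrm{VI}(C,\nabla f)$, and $F(p)>F(q)$ gives $f(p)<f(q)$. For $x\in(q,p)$ we have $\partial_1F(x)>0$. Hence $\langle\nabla f(x),p-x\rangle<0$, and $x$ is not a solution.

(b), (c) Put $\Phi_s(x):=\langle\nabla F(x),x-P_{E_s}x\rangle$ for $x\in B$. It has the sign of $\langle\nabla f(x),P_{E_s}x-x\rangle$, and it has a Lipschitz constant $L_1$ independent of $s$. Define
$$R_s:=\min\Big\{\frac{c_s}{4L},\frac1{1+s}\Big\},\qquad\eta_s:=\min\Big\{\frac{R_s}4,\frac{c_sR_s}{9L_1}\Big\}.$$
By (3.4),
$$\Phi_s(x)\le-\tfrac12c_s\operatorname{dist}(x,E_s)\qquad(x\in C_s,\ \operatorname{dist}(x,E_s)\le2R_s).\tag{3.10}$$
Comparing $x\in B$ with its projection onto $C_s$, we obtain
$$\Phi_s(x)\le-\tfrac18c_sR_s+L_1\eta_s<0\quad\text{if }\operatorname{dist}(x,C_s)\le\eta_s,\ \ \tfrac12R_s\le\operatorname{dist}(x,E_s)\le R_s.\tag{3.11}$$

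Choose $0=s_0<s_1<\cdots\to\infty$, including all the nonnegative integers, such that
$$\operatorname{diam}\sigma([s_k,s_{k+1}])\le\eta_{s_{k+1}}.$$
Lemma 3.4(ii) makes this possible. On $[2j+1,2j+2]$, take a fine partition. On $[2j,2j+1]$, first choose the last subinterval using $\eta_{2j+1}$, and then partition the remaining compact interval finely. The sets $C_{s_k}$ and $E_{s_k}$ then lie within $\eta_{s_{k+1}}$ of $C_{s_{k+1}}$ and $E_{s_{k+1}}$, respectively.

Put $r_0:=\operatorname{diam}X$, $r_k:=R_{s_k}$ for $k\ge1$, and $A_{2k}=A_{2k+1}:=C_{s_k}$. Obtain $\varepsilon_l$ from Lemma 3.6 with $A=A_l$ and the following data.

- For $l=2k$, take $E=E_{s_k}$, $R=r_k$, and $\rho=\min\{r_k,r_{k+1}/2\}$. The hypothesis holds by (3.10), or by Lemma 3.4(iii) if $k=0$.
- For $l=2k+1$, take $E=E_{s_{k+1}}$ and $R=\rho=r_{k+1}$. The hypothesis holds by (3.11).

In both cases $E\subset A_{l+1}$. Let the mappings be given by Lemma 3.5. Their common fixed point set is $C$.

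Every run starts block $0$ within $r_0$ of $E_0$. Suppose that it starts block $2k$ within $r_k$ of $E_{s_k}$. It ends that block within $r_{k+1}/2$ of $E_{s_k}$, hence within $r_{k+1}$ of $E_{s_{k+1}}$. It then stays within $r_{k+1}$ of $E_{s_{k+1}}$ throughout blocks $2k+1$ and $2k+2$. By induction, this holds for every $k$.

Since $r_k\to0$, Lemma 3.4(i) shows that all cluster points lie in $\Gamma\cup[q,p]$. During an ascent, the run passes within $r_k$ of each $\sigma(s_k)$, and the gaps between these points tend to zero. So every point of $\Gamma$ is a cluster point.

During the blocks corresponding to $H_j$, the run goes from within $o(1)$ of $q$ to within $o(1)$ of $p$, staying within $o(1)$ of $[q,p]$. Its steps tend to zero by Theorem 2.2(a). So every point of $[q,p]$ is a cluster point as well. □

## 4 Consequences and Examples

**Corollary 4.1.** *Under* (A3) *and Assumption 2.1, the following are equivalent for either algorithm.*

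(a) $\nu(f)\le2$.

(b) *$f(\mathrm{VI}(C,\nabla f))$ has measure zero for every nonempty compact convex $C$.*

(c) *Every admissible step-size sequence is reliable.*

(d) *Some admissible step-size sequence is reliable.*

*Proof.* Theorems 2.1 and 2.2 give (a)⇒(b)⇒(c), and (c)⇒(d) is clear. Theorem 3.1 gives (d)⇒(a). □

**Corollary 4.2.** *Let Assumption 2.1 hold, and fix either algorithm.*

(a) *A sequence $(\lambda_n)\subset(0,1]$ is reliable for every $K$ and all $C^\infty$ objectives on $\mathbb R^N$ if and only if it is admissible and $N\le3$.*

(b) *If only metric projections are allowed as mappings, such a sequence exists if and only if $N\le4$.*

*Proof.* We first show that admissibility is necessary, even for projections.

Suppose that $\sum_n\lambda_n<\infty$. Take $K=1$, $f(x)=x_1$, $x_0=0$, and $T^{(1)}=P_{X^{(1)}}$, where $X^{(1)}$ is the ball of radius $R$ about $0$. Then $\|x_n\|\le\sum_k\lambda_k\|d_k^{(1)}\|$, a finite bound independent of $R$. For large $R$, the only solution $-Re_1$ is not a cluster point.

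Next take $K=2$, let both $X^{(i)}$ be the unit ball $U$, and put $T^{(1)}=P_{\{0\}}$, $T^{(2)}=P_U$, $f^{(1)}=0$, and $f^{(2)}(x)=x_1$. Reliability forces $x_n\to0$, so the input and output of user 2 tend to zero. Since $d_n^{(2)}\to-e_1$, (2.1) gives $\lambda_n\to0$.

We always have $\nu(f)\le N-1$, with equality for $f(x)=-\|x\|^2/2$. Corollary 4.1 now gives (a), and Theorem 3.1(c) gives nonexistence in (b) for $N\ge5$.

For $N\le4$, choose increasing indices $n_k$ with $\beta_{n_k}\le1/k$ $(k\ge1)$. Put $\lambda_{n_k}=1/k$, and $\lambda_n=2^{-n}$ otherwise. Theorem 2.2(c) applies to this sequence. □

Let us return to bandwidth allocation. With $N$ sources and the utility used in [13, Section 4], the objective is
$$f(x)=-\sum_{i=1}^N(x_i+\sin x_i).$$
At $(3\pi/2,\dots,3\pi/2)$, its gradient is $-(1,\dots,1)$ and its Hessian is $-\mathrm{Id}$. Hence $\nu(f)=N-1$. With three sources, every admissible sequence is reliable. With four sources, none is.

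The particular four-source network of [13] is nevertheless safe, because its constraint set is a polytope. Every solution is a critical point of $f$ restricted to the affine hull of some face. So $f(S)$ has measure zero by Morse's theorem, and Theorem 2.2(b) applies.

The criterion also covers large networks. Suppose that each smooth objective depends only on its user's own rate, and that at most two of them are nonconvex. Then the Hessian has at most two negative eigenvalues. Every admissible sequence is therefore reliable, regardless of the number of users.

## 5 Conclusion

For $C^\infty$ objectives and bounded constraint sets, vanishing nonsummable step sizes can replace the a posteriori condition (1.1), uniformly over the constraints, exactly when the objective has at most two concave directions. In that case the objective values converge and all cluster points are solutions. We do not claim convergence to a single point. With three concave directions, a smooth firmly nonexpansive mapping can make both algorithms pass near nonsolutions forever. This is consistent with [13], whose theorems concern summable step sizes and assume (1.1) to obtain a solution. We have not determined how much finite differentiability Theorem 2.1 requires.

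## References

[1] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* 111 (1983) 429–448.

[2] S.M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, *Proc. Amer. Math. Soc.* 117 (1993) 279–283.

[3] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[4] M. Benaïm, J. Hofbauer and S. Sorin, Stochastic approximations and differential inclusions, *SIAM J. Control Optim.* 44 (2005) 328–348.

[5] P. Bianchi and J. Jakubowicz, Convergence of a multi-agent projected stochastic gradient algorithm for non-convex optimization, *IEEE Trans. Automat. Control* 58 (2013) 391–405.

[6] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022) 553–603.

[7] A. Daniilidis and D. Drusvyatskiy, Pathological subgradient dynamics, *SIAM J. Optim.* 30 (2020) 1327–1338.

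[8] D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.* 29 (2019) 207–239.

[9] D. Davis, D. Drusvyatskiy, S. Kakade and J.D. Lee, Stochastic subgradient method converges on tame functions, *Found. Comput. Math.* 20 (2020) 119–154.

[10] S. Ferry, When $\varepsilon$-boundaries are manifolds, *Fund. Math.* 90 (1976) 199–210.

[11] H. Iiduka, Fixed point optimization algorithm and its application to power control in CDMA data networks, *Math. Program.* 133 (2012) 227–242.

[12] H. Iiduka, Fixed point optimization algorithms for distributed optimization in networked systems, *SIAM J. Optim.* 23 (2013) 1–26.

[13] H. Iiduka, Distributed iterative methods for solving nonmonotone variational inequality over the intersection of fixed point sets of nonexpansive mappings, *Pac. J. Optim.* 10 (2014) 691–713.

[14] A.P. Morse, The behavior of a function on its critical set, *Ann. of Math.* 40 (1939) 62–70.

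[15] R. Ríos-Zertuche, Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, *Math. Oper. Res.* 47 (2022) 3184–3206.

[16] S. Samadi, D. Burbano and F. Yousefian, On iteratively regularized first-order methods for simple bilevel optimization, arXiv:2504.08079, 2025.

[17] M. Tao, Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods, arXiv:2608.20859, 2026.

[18] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935) 514–517.
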